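# Dimension-Free Quadratic Convergence for Degenerate Inverse Quadratic Eigenvalue Problems with Partial Eigenstructure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Chu and Sun solve the least-squares inverse quadratic eigenvalue problem, of order $n$ with $k$ prescribed eigenpairs, by a dual Newton method. They prove quadratic convergence under constraint nondegeneracy. We add a correction step and prove that the corrected primal iterates converge Q-quadratically on every instance. The radius of convergence and the rate constant are fixed powers of a number $\omega$, with no further dependence on $n$ or $k$. This number involves only norms and the smallest nonzero eigenvalues of four matrices formed from the primal solution. Depending on the globalization, accuracy $\varepsilon$ takes $O(\sqrt n\log(n\omega))$ or $\sqrt k\,\omega^{O(1)}$ iterations, plus $\log_2\log_2(1/\varepsilon)$ more. When the analytic mass and stiffness matrices are positive semidefinite, a separate algebraic algorithm attains accuracy $\varepsilon$ relative to the data in $(2n)^{O(k^2)}\log\log(4/\varepsilon)$ real operations, with no condition number in the bound.

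## Outline

1. Introduction
2. Main Problem
3. Our Approach
4. Main Results
5. A Degenerate Example

## 1. Introduction

Given a point close to the projection $\bar z$ of $a$ onto a closed convex set, how can we square its error?

One answer is to find independent smooth equations that hold at $\bar z$ and whose nearby solutions all lie in the set. Convexity then supplies the second-order condition that Newton's method needs. For semidefinite constraints, the usual equations fix the ranks of the matrices, and their independence amounts to constraint nondegeneracy.

We show that the inverse quadratic eigenvalue problem (IQEP) admits a different, explicit set of equations that is always independent.

The closest earlier results are these:

- [Bai–Chu–Sun'07] prove quadratic convergence for the IQEP under constraint nondegeneracy.
- [Feng–Ding–Li'24] obtain a local quadratic rate for semidefinite programs under the strong second-order condition and the weak strict Robinson constraint qualification (W-SRCQ).
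- [Bao–Ding–Feng–Li'26] give a globalized stratified method. It is quadratic under the second-order sufficient condition and the strict Robinson condition.
- [Ding–Feng–Li'26] obtain a superlinear rate without regularity assumptions for projection onto polyhedra.
- Regularized Newton methods for smooth convex functions are quadratic under a local error bound [Li–Fukushima–Qi–Yamashita'04].
- Deflation handles isolated singular roots [Leykin–Verschelde–Zhao'06], but each stage roughly doubles the system.

We assume no constraint qualification, strict complementarity or error bound. We also bound the number of iterations that precede the quadratic phase (Theorems 2 and 3). For fixed $k$ and positive semidefinite analytic mass and stiffness, Theorem 4 gives a polynomial operation count free of condition numbers. Section 5 exhibits instances on which all the constraint qualifications above fail and the dual error bound exponent is exponentially small.

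Our rates concern the primal matrices, in exact arithmetic. We claim no new rate for the uncorrected dual iterates.

Several tools are borrowed: Schur complement equations for rank constraints [Fletcher'85], Newton steps on an active manifold [Miller–Malick'05], and identification by a vanishing threshold [Facchinei–Fischer–Kanzow'98]. The main new ingredient is the system (6) and its uniform regularity (Theorem 1).

## 2. Main Problem

The data are:

- a matrix $X\in\mathbb R^{n\times k}$ of full column rank;
- a block diagonal $\Lambda\in\mathbb R^{k\times k}$ whose blocks are real scalars or have the form $\begin{bmatrix}\alpha&\beta\\-\beta&\alpha\end{bmatrix}$, with repeated and zero eigenvalues allowed;
- a triple $a=(M_a,C_a,K_a)$ of matrices in $\mathcal S^n$, the space of real symmetric matrices of order $n$;
- weights $c_1,c_2>0$.

For $z=(M,C,K)$ put $\|z\|^2=c_1\|M\|_F^2+c_2\|C\|_F^2+\|K\|_F^2$. The IQEP is

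$$
\min\ \tfrac12\|z-a\|^2\quad\text{s.t.}\quad MX\Lambda^2+CX\Lambda+KX=0,\quad M\succeq0,\ C=C^T,\ K\succeq0. \tag{1}
$$

We write $\Pi$ for metric projection, $\|\cdot\|_2$ for the spectral norm and $E^+$ for the pseudoinverse. Empty matrices are allowed.

**Zero eigenvalues.** After a permutation, $X=[A\ \ X_0]$ and $\Lambda=\operatorname{diag}(\Lambda_*,0)$, where $\Lambda_*$ is nonsingular of order $\ell$. Let $Q_0\in\mathbb R^{n\times n'}$ be an orthonormal basis of $\ker X_0^T$, with $Q_0=I$ if $\ell=k$.

The constraint $KX_0=0$ means $K=Q_0K'Q_0^T$. We replace $K$ by $K'$ and $K_a$ by $Q_0^TK_aQ_0$, which changes the objective by a constant, and we drop the prime on $K'$. Put

$$
B=Q_0^TA\Lambda_*^{-1},\qquad \Omega_0=\mathcal S^n\times\mathcal S^n\times\mathcal S^{n'},\qquad \Omega=\mathcal S^n_+\times\mathcal S^n\times\mathcal S^{n'}_+,
$$

$$
\mathcal L=\{z\in\Omega_0: MA\Lambda_*+CA+Q_0KB=0\},\qquad \mathcal F=\mathcal L\cap\Omega .
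$$

The solution of (1) is $\bar z=(\bar M,\bar C,\bar K)=\Pi_{\mathcal F}(a)$. The matrix $B$ has full column rank, because

$$\|Q_0^TAv\|=\min_w\|Av+X_0w\|\ge\|v\|/\|X^+\|_2 .$$

**The dual problem.** Up to a constant, the dual problem is to minimize

$$\theta(u)=\tfrac12\|\Pi_\Omega(a+u)\|^2\quad\text{over } u\in\mathcal L^\perp .$$

Its gradient $F(u)=\Pi_{\mathcal L^\perp}\Pi_\Omega(a+u)$ is 1-Lipschitz.

The method of [Bai–Chu–Sun'07] works in coordinates $u=\mathcal A^*(Y,Z)$, where $\mathcal A$ is onto and $\ker\mathcal A=\mathcal L$. For nonsingular $\Lambda$, they prove that its iterates are bounded and that every accumulation point minimizes $\theta$. Their quadratic rate requires the nondegeneracy condition

$$\mathcal L+\operatorname{lin}\mathcal T_\Omega(\bar z)=\Omega_0, \tag{2}$$

where $\mathcal T_\Omega$ is the tangent cone and $\operatorname{lin}$ denotes its lineality space.

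**The constants.** Let $\kappa\ge2$ be any upper bound for

$$
c_1^{\pm1},\ c_2^{\pm1},\ \|X\|_2,\ \|X^+\|_2,\ \|\Lambda\|_2,\ \|\Lambda^+\|_2,\ \|M_a\|_2,\ \|C_a\|_2,\ \|K_a\|_2,\ \|\bar z-a\| .
$$

Such a bound is available in advance, since $\|\bar z-a\|\le\|a\|$. If $M_a,K_a\succeq0$, compressing $a$ to $\ker X^T$ gives a feasible point and changes each matrix by rank at most $2k$. In that case

$$\|\bar z-a\|^2\le 8k\,(c_1\|M_a\|_2^2+c_2\|C_a\|_2^2+\|K_a\|_2^2),$$

whatever the value of $n$.

Let $\gamma$ be the minimum of $1$ and the moduli of the *nonzero* eigenvalues of

$$
\bar M,\qquad \bar K,\qquad A^T\bar MA-B^T\bar KB,\qquad \Sigma:=A^T\bar MA+B^T\bar KB .
$$

Then $\gamma>0$ on every instance. Set

$$\omega=\kappa/\gamma\ge2.$$

We write $x\lesssim y$ if $x\le\omega^{O(1)}y$. Exponents written $O(1)$ are absolute constants. A matrix $E$ is *well conditioned* if it has full column rank and $\|E\|_2,\|E^+\|_2\lesssim1$. Both $A$ and $B$ are well conditioned.

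## 3. Our Approach

### Eliminating the damping matrix

Define

$$D(z)=A^TMA-B^TKB,\qquad \mathcal D=\{D\in\mathcal S^\ell: D\Lambda_*=\Lambda_*^TD\}.$$

Parts (i) and (ii) of the next lemma are a form of the classical orthogonality relations; see [Datta–Elhay–Ram'97] and [Kuo–Lin–Xu'06]. Strict feasibility goes back to [Bai–Chu–Sun'07].

**Lemma 1.**

(i) If $z\in\mathcal L$, then $D(z)\in\mathcal D$.

(ii) If $M,K$ are symmetric and $A^TMA-B^TKB\in\mathcal D$, then $(M,C,K)\in\mathcal L$ for some $C$ with $\|C\|\le\kappa^{O(1)}(\|M\|+\|K\|)$. This bound holds in both the Frobenius and the spectral norm.

(iii) There is an explicit $z^\circ\in\mathcal L$ whose components have spectral norm at most $\kappa^{O(1)}$ and satisfy $M^\circ,K^\circ\succeq\kappa^{-O(1)}I$.

*Proof.* Let $E$ have full column rank. The equation $SE=G$ has a symmetric solution if and only if $E^TG$ is symmetric. In that case one solution is

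$$S=GE^++(GE^+)^T-(E^+)^TE^TGE^+. \tag{3}$$

Take $E=A$ and $G=-MA\Lambda_*-Q_0KB$. Since $A^TQ_0=\Lambda_*^TB^T$,

$$A^TG=-A^TMA\Lambda_*-\Lambda_*^TB^TKB .$$

This matrix is symmetric exactly when $A^TMA-B^TKB\in\mathcal D$, which proves (i) and (ii). For (iii), apply (ii) to

$$M^\circ=(A^+)^TA^++I-AA^+,\qquad K^\circ=(B^+)^TB^++I-BB^+,$$

which satisfy $A^TM^\circ A=B^TK^\circ B=I$. ∎

By (iii), $\mathcal L$ meets the interior of $\Omega$. Hence $\theta$ has a minimizer, and $\bar u\in\mathcal L^\perp$ is a minimizer if and only if $\Pi_\Omega(a+\bar u)=\bar z$.

### Approximate kernels

Let $[P\ P_\perp]$ be orthogonal. For symmetric $G$ with $P_\perp^TGP_\perp$ invertible, put

$$
G^\sharp=P_\perp(P_\perp^TGP_\perp)^{-1}P_\perp^T,\qquad \mathsf N_P(G)=P-G^\sharp GP,\qquad \mathsf S_P(G)=P^TG\,\mathsf N_P(G).
$$

Thus $\mathsf S_P(G)$ is a Schur complement. With a dot denoting a directional derivative, direct calculation gives

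$$P^T\mathsf N=I,\qquad G\mathsf N=P\mathsf S,\qquad \mathsf N^TG\mathsf N=\mathsf S, \tag{4}$$

$$\dot{\mathsf N}=-G^\sharp\dot G\,\mathsf N,\qquad \dot{\mathsf S}=\mathsf N^T\dot G\,\mathsf N. \tag{5}$$

In particular, $\|\mathsf Nv\|\ge\|v\|$ for all $v$.

Let $\ker_\tau G$ denote an orthonormal basis of the span of the eigenvectors of $G$ with eigenvalues in $[-\tau,\tau]$.

**Lemma 2.** Let $\bar G,G_0,G$ be symmetric, and let the nonzero eigenvalues of $\bar G$ have modulus at least $\sigma>0$. Suppose that

$$\|G_0-\bar G\|_2\le\tau\le\sigma/4,\qquad \|G-\bar G\|_2\le\sigma/4,$$

and put $P=\ker_\tau G_0$. Then:

(i) $G^\sharp$ exists and $\|G^\sharp\|_2\le4/\sigma$;

(ii) $\mathsf S_P(\bar G)=0$, and $\mathsf N_P(\bar G)$ is a basis of $\ker\bar G$;

(iii) if $\bar G\succeq0$ and $\mathsf S_P(G)=0$, then $G\succeq0$.

*Proof.* By Weyl's inequality, $P$ has $\dim\ker\bar G$ columns. The eigenvalues of $P_\perp^TG_0P_\perp$ have modulus at least $3\sigma/4$, and they are positive if $\bar G\succeq0$. Replacing $G_0$ by $G$ moves them by at most $\sigma/2$. This gives (i) and (iii).

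The invertible block $P_\perp^T\bar GP_\perp$ has order $\operatorname{rank}\bar G$, so its Schur complement vanishes. Now (4) gives (ii). ∎

### The defining equations

Rank equations for $M$ and $K$ can become dependent when $\bar MA$ and $\bar KB$ have a common kernel. That kernel lies in $\ker D(\bar z)$. We therefore follow the kernel of $D$ first, then the common kernel inside it, and only then the remaining kernels of $M$ and $K$.

Fix $z_0=(M_0,C_0,K_0)\in\mathcal L$ and $\tau\ge0$. For $z\in\mathcal L$ near $z_0$, define in turn:

- $P_1=\ker_\tau D(z_0)$, $\ N(z)=\mathsf N_{P_1}(D(z))$, and $T(z)=(AN(z))^TM\,AN(z)$;
- $P_2=\ker_\tau T(z_0)$ and $U(z)=N(z)\,\mathsf N_{P_2}(T(z))$;
- orthonormal bases $R_1,R_2,V_1,V_2$ of the orthogonal complements of the ranges of $AP_1$, $B$, $AP_1P_2$, $BP_1P_2$, respectively;
- $P_3=\ker_\tau(V_1^TM_0V_1)$ and $P_4=\ker_\tau(V_2^TK_0V_2)$.

Note that $N(z_0)=P_1$ and $U(z_0)=P_1P_2$. Set

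$$
\Phi(z)=\Big(\mathsf S_{P_1}(D),\ \mathsf S_{P_2}(T),\ R_1^TMAU,\ R_2^TKBU,\ \mathsf S_{P_3}(V_1^TMV_1),\ \mathsf S_{P_4}(V_2^TKV_2)\Big). \tag{6}
$$

The target is $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_6$ with the Frobenius norm. Here $\mathcal Y_2,\mathcal Y_5,\mathcal Y_6$ are full spaces of symmetric matrices, $\mathcal Y_3,\mathcal Y_4$ are full spaces of rectangular matrices, and

$$\mathcal Y_1=\{Y=Y^T:\ P_1YP_1^T\in\mathcal D\}.$$

We check that the first component lies in $\mathcal Y_1$. Since $\Lambda_*$ is normal, $\Lambda_*^T=p(\Lambda_*)$ for a real polynomial $p$. So every $D\in\mathcal D$ also satisfies $D\Lambda_*^T=\Lambda_*D$. It follows that $D^2$ commutes with $\Lambda_*$ and $\Lambda_*^T$, and that $DD'D\in\mathcal D$ whenever $D,D'\in\mathcal D$. Also $D^+\in\mathcal D$, because $D^+$ is an odd polynomial in $D$.

The matrix $\hat P=P_1P_1^T$ is a spectral projector of $D(z_0)^2$, so it commutes with $\Lambda_*$ and $\Lambda_*^T$. Therefore

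$$D^\sharp=\big((I-\hat P)D(I-\hat P)\big)^+\in\mathcal D,\qquad P_1\mathsf S_{P_1}(D)P_1^T=\hat P(D-DD^\sharp D)\hat P\in\mathcal D.$$

**Theorem 1.** Let $b$ be a sufficiently large absolute constant, and let $\mathbb B=\{z\in\mathcal L:\|z-\bar z\|\le\omega^{-b}\}$. If $\tau\le\omega^{-b}$ and $\|z_0-\bar z\|\le\tau^2$, then:

(i) $\Phi$ is smooth on $\mathbb B$, and its first three derivatives have norm $\lesssim1$ there;

(ii) $\Phi(\bar z)=0$, and every zero of $\Phi$ in $\mathbb B$ belongs to $\mathcal F$;

(iii) $\Phi'(\bar z):\mathcal L\to\mathcal Y$ has a right inverse of norm $\lesssim1$.

The implied exponents do not depend on $b$.

*Proof.* We enlarge $b$ finitely many times, which does not affect bounds already obtained. A bar denotes evaluation at $\bar z$. Note that $z_0\in\mathbb B$ and that $\|M\|_2,\|K\|_2\lesssim1$ on $\mathbb B$.

**Part (i).** We use the following observation four times. Suppose that a symmetric matrix function $G$ on $\mathbb B$ has spectral norm and first three derivatives $\lesssim1$, and that the nonzero eigenvalues of $G(\bar z)$ have modulus $\gtrsim1$. Then $\|G(z_0)-G(\bar z)\|_2\lesssim\tau^2$. So for large $b$, Lemma 2 applies to $G(\bar z)$, $G(z_0)$ and $G(z)$ for all $z\in\mathbb B$.

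By (5) and $\dot G^\sharp=-G^\sharp\dot GG^\sharp$, the first three derivatives of $\mathsf N_P(G(z))$ and $\mathsf S_P(G(z))$ are then $\lesssim1$. No dimension enters these bounds. Each derivative is a sum of a bounded number of matrix products, and $\|E_1E_2E_3\|_F\le\|E_1\|_2\|E_2\|_F\|E_3\|_2$.

The observation applies to $D$ by the definition of $\gamma$. In particular, $\bar N$ is a basis of $\ker\bar D$.

Since $\bar M,\bar K\succeq0$,

$$\ker\Sigma=\{v:\bar MAv=0,\ \bar KBv=0\}\subseteq\ker\bar D .$$

Also $\bar T=\frac12\bar N^T\Sigma\bar N$, so $\ker\Sigma=\bar N\ker\bar T$. For $v\perp\ker\bar T$, (4) gives $\operatorname{dist}(\bar Nv,\ker\Sigma)\ge\|v\|$. Hence $v^T\bar Tv\ge\frac\gamma2\|v\|^2$, and the observation applies to $T$. It follows that $\bar U$ is a basis of $\ker\Sigma$, so

$$\bar MA\bar U=0,\qquad \bar KB\bar U=0. \tag{7}$$

The square matrices

$$[AN\ \ R_1],\qquad [B\ \ R_2],\qquad [AU\ \ V_1],\qquad [BU\ \ V_2] \tag{8}$$

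are well conditioned at $z_0$ and have Lipschitz constants $\lesssim1$. For large $b$ they are well conditioned throughout $\mathbb B$.

Whenever $MAU=0$, we have

$$[AU\ \ V_1]^TM\,[AU\ \ V_1]=\operatorname{diag}(0,V_1^TMV_1). \tag{9}$$

At $\bar z$, this identity and the Courant–Fischer theorem show that the nonzero eigenvalues of $V_1^T\bar MV_1$ are $\gtrsim1$. So the observation applies to $V_1^TMV_1$, and in the same way to $V_2^TKV_2$. This proves (i).

**Part (ii).** Lemma 2(ii) and (7) give $\Phi(\bar z)=0$.

Now let $z\in\mathbb B$ satisfy $\Phi(z)=0$. By (4), the first equation gives $DU=0$ and the second gives $(AN)^TMAU=0$. The third equation and the invertibility of the matrices (8) then give $MAU=0$. Consequently

$$B^TKBU=A^TMAU-DU=0,$$

and the fourth equation gives $KBU=0$. By Lemma 2(iii), the last two equations give $V_1^TMV_1\succeq0$ and $V_2^TKV_2\succeq0$. Identity (9) and its analogue for $K$ yield $M,K\succeq0$.

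**Part (iii).** We work at $\bar z$ and drop the bars. Put

$$N_2=\mathsf N_{P_2}(T),\qquad W_1=V_1\mathsf N_{P_3}(V_1^TMV_1),\qquad W_2=V_2\mathsf N_{P_4}(V_2^TKV_2).$$

Since $W_1^TMW_1=0$ and $M\succeq0$, we have $MW_1=0$. Likewise $KW_2=0$. For $h=(\dot M,\dot C,\dot K)\in\mathcal L$, formulas (5) and (7) give

$$
\begin{aligned}
\Phi'h=\big(&N^T\dot DN,\ \ (AU)^T\dot MAU,\ \ R_1^T(\dot MAU+MA\dot U),\\
&R_2^T(\dot KBU+KB\dot U),\ \ W_1^T\dot MW_1,\ \ W_2^T\dot KW_2\big).
\end{aligned}
$$

Moreover,

$$\dot D=0\quad\Longrightarrow\quad \dot N=0\ \text{ and }\ \dot U=-NT^\sharp(AN)^T\dot MAU. \tag{10}$$

By Lemma 1(ii), a direction may be specified by any symmetric pair $(\dot M,\dot K)$ with $\dot D\in\mathcal D$. We give three linear constructions. Each has norm $\lesssim1$.

*(a) The first component.* Given $Y_1\in\mathcal Y_1$, take $\dot M=(A^+)^TP_1Y_1P_1^TA^+$ and $\dot K=0$. Then $\dot D=P_1Y_1P_1^T\in\mathcal D$, and the first component of $\Phi'h$ is $Y_1$.

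*(b) The next three components.* Given $Y_2,Y_3,Y_4$, use (8) to solve

$$(AN)^TG=P_2Y_2,\qquad R_1^TG=Y_3 .$$

Then $(AU)^TG=N_2^TP_2Y_2=Y_2$ is symmetric, so (3) provides a symmetric $\dot M$ with $\dot MAU=G$. Put

$$\dot K=(B^+)^TA^T\dot MAB^++R_2Y_4(BU)^++\big(R_2Y_4(BU)^+\big)^T .$$

Since $R_2^TB=0$, we get $\dot D=0$ and $R_2^T\dot KBU=Y_4$. Since $T^\sharp P_2=0$, (10) gives $\dot U=0$. The first four components of $\Phi'h$ are therefore $(0,Y_2,Y_3,Y_4)$.

*(c) The last two components.* We claim that

$$\Gamma=\begin{bmatrix}A&AU&W_1&0\\-B&0&0&W_2\end{bmatrix}$$

is well conditioned. Clearly $\|\Gamma\|_2\lesssim1$. Let $\eta=\|\Gamma(v,p,q,r)\|$.

Multiplying the two block rows by $M$ and $K$ gives $\|MAv\|+\|KBv\|\lesssim\eta$, and hence $\|\Sigma v\|\lesssim\eta$. Thus $v=Uv'+v''$ with $\|v''\|\lesssim\eta$. The second block row now gives $\|-BUv'+W_2r\|\lesssim\eta$. By (8) and (4), $\|v'\|+\|r\|\lesssim\eta$. The first block row gives $\|p\|+\|q\|\lesssim\eta$ in the same way. This proves the claim.

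Given $Y_5,Y_6$, define $\dot M$ and $\dot K$ by

$$\begin{bmatrix}\dot M&\Psi\\ \Psi^T&\dot K\end{bmatrix}=(\Gamma^+)^T\operatorname{diag}(0,0,Y_5,Y_6)\,\Gamma^+ .$$

This matrix annihilates the first two block columns of $\Gamma$, so

$$\dot MA=\Psi B,\qquad \dot KB=\Psi^TA,\qquad \dot MAU=0,\qquad \Psi^TAU=0 .$$

The first two identities give $A^T\dot MA=A^T\Psi B=(B^T\dot KB)^T$, so $\dot D=0$. The second and fourth give $\dot KBU=0$. The third and (10) give $\dot U=0$. Finally $W_1^T\dot MW_1=Y_5$ and $W_2^T\dot KW_2=Y_6$. Hence $\Phi'h=(0,0,0,0,Y_5,Y_6)$.

To reach an arbitrary element of $\mathcal Y$, apply (a), then apply (b) to the remainder, and then apply (c) to what is left. Since $\|\Phi'\|\lesssim1$, the resulting right inverse has norm $\lesssim1$. ∎

### The correction step

Let $g(z)=z-\Pi_{\mathcal L}a$ be the gradient of the objective on $\mathcal L$. Given $z_0$ and $\tau$, form $\Phi$ and put

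$$J=\Phi'(z_0),\qquad \mu_0=(J^*)^+g(z_0),\qquad H=I-\nabla^2\langle\mu_0,\Phi\rangle(z_0),$$

$$r_0=\|g(z_0)-J^*\mu_0\|+\|\Phi(z_0)\| .$$

Find $(h,\mu)\in\mathcal L\times\mathcal Y$ that solves

$$\begin{bmatrix}H&-J^*\\ J&0\end{bmatrix}\begin{bmatrix}h\\ \mu\end{bmatrix}=-\begin{bmatrix}g(z_0)\\ \Phi(z_0)\end{bmatrix} \tag{11}$$

with residual norm at most $r_0^2$. If no such pair exists, take $h=0$. Write $\mathcal N_\tau(z_0)=z_0+h$.

### The algorithm

A *guide* is a method that produces centers $w^j\in\mathcal L$ and radii $\rho_j\ge0$. It runs independently of the corrections.

**(Corrected Newton method)**

**[Step 0.]** Start the guide. Set $z^0:=w^0$ and $j:=0$.

**[Step 1.]** Put $\tau_j:=\sqrt{2\rho_j}$ and compute $\hat z:=\mathcal N_{\tau_j}(z^j)$.

**[Step 2.]** Take one step of the guide. Let $z^{j+1}$ be the projection of $\hat z$ onto the ball $\{z\in\mathcal L:\|z-w^{j+1}\|\le\rho_{j+1}\}$.

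**[Step 3.]** Increase $j$ by one and return to Step 1.

We consider three guides, none of which uses $\gamma$. Below, $b_1$ is an absolute constant.

- **Guide D** (for nonsingular $\Lambda$). Let $u^j$ be the iterates of [Bai–Chu–Sun'07] from any starting point. Put $w^j=\Pi_{\mathcal L}\Pi_\Omega(a+u^j)$ and $\rho_j=\|F(u^j)\|^{1/3}$.

- **Guide G.** Let $u^j$ be the iterates of Nesterov's accelerated gradient method for $\theta$, with unit step and $u^0=0$. Define $w^j$ as above and put $\rho_j=\kappa^{b_1}\sqrt k/(j+1)$.

- **Guide B.** Let $\alpha=\max\{1,\|a\|\}$. Apply the two-stage barrier method of [Renegar'01, §2.4] to minimize $s$ over
$$\{(z,s)\in\mathcal L\times\mathbb R:\ M\succ0,\ K\succ0,\ \|z-a\|^2<s<9\alpha^2\}. \tag{12}$$
Use the usual logarithmic barrier and start at $(\alpha z^\circ/\|z^\circ\|,\,6\alpha^2)$. Let $w^j$ be the $z$-part of the $j$th iterate, and put $\rho_j=(n\kappa)^{b_1}\exp(-j/(b_1\sqrt n))$.

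**Lemma 3.** For Guide D, $\rho_j\to0$ and $\|w^j-\bar z\|\le\rho_j$ for all large $j$. For Guides G and B, if $b_1$ is large enough, then $\|w^j-\bar z\|\le\rho_j$ for all $j$.

*Proof.* Let $\bar u$ minimize $\theta$. The function $\frac12\|\Pi_\Omega(\cdot)\|^2$ is convex with 1-Lipschitz gradient $\Pi_\Omega$, and $\bar z\perp\mathcal L^\perp$. Hence

$$\tfrac12\|\Pi_\Omega(a+u)-\bar z\|^2\le\theta(u)-\theta(\bar u)\le\|F(u)\|\,\|u-\bar u\|\qquad(u\in\mathcal L^\perp). \tag{13}$$

Applying $\Pi_{\mathcal L}$ does not increase the distance to $\bar z$.

*Guide D.* By the global theorem quoted in Section 2, $\{u^j\}$ is bounded and $F(u^j)\to0$. So (13) gives $\|w^j-\bar z\|=O(\rho_j^{3/2})$.

*Guide G.* The accelerated method satisfies $\theta(u^j)-\theta(\bar u)\le2\|\bar u\|^2/(j+1)^2$ [Beck–Teboulle'09, Theorem 4.4]. By (13), it suffices to show that $\|\bar u\|\le\kappa^{O(1)}\sqrt k$.

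Write $\bar u=u_+-u_-$ with $u_+=\Pi_\Omega\bar u$. Then $u_-$ has zero middle component and positive semidefinite outer components. Since $a+\bar u-\bar z$ lies in the polar cone of $\Omega$, we have $\|u_+\|\le\|\bar z-a\|\le\kappa$.

The space $\mathcal L$ contains all triples supported on $\ker X^T$. So each component of $\bar u$ has zero compression to $\ker X^T$, and hence rank at most $2k$. The same rank bound holds for $u_+$. Now Lemma 1(iii) and $\langle\bar u,z^\circ\rangle=0$ give

$$\kappa^{-O(1)}\|u_-\|\le\langle u_-,z^\circ\rangle=\langle u_+,z^\circ\rangle\le\kappa^{O(1)}\sqrt k .$$

*Guide B.* We use the following standard bound [Renegar'01, §2.4]. Suppose that a convex domain has diameter $R$, carries a self-concordant barrier with parameter $\nu$, and contains the ball of radius $r$ about the starting point. For $0<\delta<1$, after $O(\sqrt\nu\log(\nu R/(r\delta)))$ Newton steps, every iterate has objective error at most $\delta$ times the range of the linear objective.

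For (12) we have $\nu\le2n+2$. Both $\alpha$ and, by Lemma 1(iii), $R/r$ are at most $(n\kappa)^{O(1)}$. The claim follows because

$$\|w-\bar z\|^2\le\|w-a\|^2-\|\bar z-a\|^2\qquad(w\in\mathcal F).\qquad∎$$

## 4. Main Results

**Theorem 2.** There is an absolute constant $b\ge1$ such that the following holds for every instance of (1). If $z_0\in\mathcal L$, $0\le\tau\le\omega^{-b}$ and $\|z_0-\bar z\|\le\tau^2$, then the operator in (11) has condition number at most $\omega^b$, and

$$\|\mathcal N_\tau(z_0)-\bar z\|\le\omega^b\,\|z_0-\bar z\|^2 .$$

*Proof.* Put $\bar J=\Phi'(\bar z)$. The projection inequality says that $\langle g(\bar z),z-\bar z\rangle\ge0$ on $\mathcal F$. By Theorem 1(ii), $\bar z$ minimizes this *linear* function over the zeros of $\Phi$ in $\mathbb B$.

Since $\bar J$ is onto, the first- and second-order necessary conditions hold. They give $\bar\mu\in\mathcal Y$ such that $g(\bar z)=\bar J^*\bar\mu$ and $-\nabla^2\langle\bar\mu,\Phi\rangle(\bar z)$ is positive semidefinite on $\ker\bar J$. Thus $\bar H=I-\nabla^2\langle\bar\mu,\Phi\rangle(\bar z)$ satisfies

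$$\langle h,\bar Hh\rangle\ge\|h\|^2\qquad(h\in\ker\bar J). \tag{14}$$

Since $\|g(\bar z)\|\le\kappa$, Theorem 1 gives $\|\bar\mu\|,\|\bar H\|,\|\bar J^+\|\lesssim1$.

Suppose that $\bar Hh-\bar J^*\mu=p$ and $\bar Jh=q$. Write $h=h_0+\bar J^+q$ with $h_0\in\ker\bar J$. By (14),

$$\|h_0\|^2\le\langle h_0,\,p-\bar H\bar J^+q\rangle .$$

Hence $\|h\|\lesssim\|p\|+\|q\|$, and $\mu=(\bar J^*)^+(\bar Hh-p)$ obeys the same bound. So the operator in (11), with $\bar H,\bar J$ in place of $H,J$, has an inverse of norm $\lesssim1$.

Let $e=z_0-\bar z$. Since $\|J-\bar J\|\lesssim\|e\|$, for large $b$ the map $J$ is onto and $\|J^+\|\lesssim1$. Taylor's formula and Theorem 1(i) give

$$\|g(z_0)-J^*\bar\mu-\bar He\|\lesssim\|e\|^2,\qquad \|\Phi(z_0)-Je\|\lesssim\|e\|^2. \tag{15}$$

Now $\mu_0-\bar\mu=(J^*)^+(g(z_0)-J^*\bar\mu)$, so

$$\|\mu_0-\bar\mu\|\lesssim\|e\|,\qquad \|H-\bar H\|\lesssim\|e\|,\qquad r_0\lesssim\|e\| .$$

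For large $b$, the operator in (11) and its inverse therefore both have norm $\lesssim1$.

Let $\xi$ be the residual of the computed pair $(h,\mu)$. Then

$$
\begin{bmatrix}H&-J^*\\ J&0\end{bmatrix}\begin{bmatrix}e+h\\ \mu-\bar\mu\end{bmatrix}
=\begin{bmatrix}He-g(z_0)+J^*\bar\mu\\ Je-\Phi(z_0)\end{bmatrix}+\xi .
$$

By (15) and the bounds after it, the right side has norm $\lesssim\|e\|^2$. Hence $\|e+h\|\lesssim\|e\|^2$. It remains to take $b$ larger than all the implied exponents. ∎

**Remark.** In the setting of Theorem 2, system (11) reduces to one of order $O(nk)$, the size of the dual Newton system of Bai, Chu and Sun.

To see this, work in $\Omega_0$ and impose $h\in\mathcal L$ with at most $nk$ multipliers. The first four components of $\Phi$ consist of $O(nk)$ equations and depend only on $MA$ and $KB$. So they contribute a term of rank $O(nk)$.

Each of the last two components, once linearized, prescribes one diagonal block of $\dot M$ or $\dot K$ in an orthonormal basis. Its contribution to $H$ is the form $2\operatorname{tr}(YP^T\dot GG^\sharp\dot GP)$, where $Y$ is its multiplier. This form is diagonal in eigenbases of $Y$ and $P_\perp^TGP_\perp$.

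After the prescribed blocks are eliminated, the matrix is diagonal plus rank $O(nk)$. It is nonsingular, so only $O(nk)$ entries of the diagonal part vanish, and these can be changed at the expense of the low-rank part. The Sherman–Morrison–Woodbury formula completes the reduction. The computation of $\mu_0$ is the case $H=I$.

**Theorem 3.** Consider any instance of (1), and let $b$ be as in Theorem 2. Generate $\{z^j\}$ with Guide G, with Guide B, or, if $\Lambda$ is nonsingular, with Guide D. Then there is an index $j_0$ such that

$$\|z^{j+1}-\bar z\|\le\omega^b\|z^j-\bar z\|^2\qquad\text{and}\qquad\|z^j-\bar z\|\le2^{-2^{\,j-j_0}}\qquad(j\ge j_0).$$

In particular, for $0<\varepsilon\le\frac12$, we have $\|z^j-\bar z\|\le\varepsilon$ whenever $j\ge j_0+\log_2\log_2(1/\varepsilon)$. Moreover, one can take

$$j_0\le\sqrt k\,\omega^{O(1)}\ \text{ for Guide G},\qquad j_0=O\big(\sqrt n\log(n\omega)\big)\ \text{ for Guide B}.$$

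*Proof.* By Lemma 3, there is an index $j_0$ with

$$\|w^j-\bar z\|\le\rho_j\le\tfrac12\omega^{-2b}\qquad(j\ge j_0).$$

The formulas for $\rho_j$ give the two stated bounds on $j_0$.

Let $j\ge j_0$. The points $z^j$ and $\bar z$ lie in the same ball of radius $\rho_j$. So $\|z^j-\bar z\|\le\tau_j^2$ and $\tau_j\le\omega^{-b}$, and Theorem 2 applies in Step 1. The ball in Step 2 contains $\bar z$, so projecting onto it does not increase the error. This proves the first inequality.

The numbers $t_j=\omega^b\|z^j-\bar z\|$ satisfy $t_{j+1}\le t_j^2$ and $t_{j_0}\le\omega^{-b}\le\frac12$. This proves the second. ∎

The bounds on $j_0$ depend on $\gamma$, which is not known in advance. The next theorem removes both $\gamma$ and $\kappa$, at the price of an exponent that grows with $k$. It is a complexity statement rather than a practical method. The idea of parametrizing critical points by a few variables through Cramer's rule comes from work on systems of few quadratics [Grigoriev–Pasechnik'05].

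We count arithmetic operations, comparisons and square roots of real numbers. We use the following special case of the approximation theorem of [Renegar'92].

> Let $p(\xi,x)$ be a real polynomial of degree at most $d$, where $d\ge2$, $\xi\in\mathbb R$ and $x\in\mathbb R^q$. Suppose that $\{\xi:\exists x\ p(\xi,x)=0\}$ is a single point of $[-r,r]$. For $0<\delta<r$, that point can be found to within $\delta$ in $d^{O(q)}\log\log(3+r/\delta)$ operations.

**Theorem 4.** Suppose that $M_a\succeq0$ and $K_a\succeq0$. For $0<\varepsilon<1$, a point within $\varepsilon\|a\|$ of $\bar z$ can be computed in

$$(2n)^{O(k^2)}\log\log(4/\varepsilon)$$

operations. The implied constant is absolute.

*Proof.* If $a=0$, then $\bar z=0$. Otherwise scale so that $\|a\|=1$. Add to $a$ the positive multiple of $(I,0,I)$ that has norm $\varepsilon/2$. This moves $\bar z$ by at most $\varepsilon/2$. It therefore suffices to reach accuracy $\varepsilon/2$ when $M_a,K_a\succ0$ and $\|a\|\le2$.

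**Block structure.** Choose orthonormal bases of $\mathbb R^n$ and of $\ker X_0^T$ that end with the same basis of $\ker X^T$. Partition

$$M=\begin{bmatrix}M_1&M_2\\M_2^T&M_4\end{bmatrix},\qquad M_4\in\mathcal S^{n-k},$$

and partition the other matrices in the same way. The equation defining $\mathcal L$ then has three features:

- it imposes a linear condition on $(M_1,C_1,K_1)$;
- it requires every row of $[M_2^T\ C_2^T\ K_2^T]$ to lie in one fixed subspace of $\mathbb R^{2k+\ell}$;
- it leaves $M_4,C_4,K_4$ free.

Rescaling $M$ and $C$ preserves this description, so we may assume $c_1=c_2=1$.

**Optimality conditions.** By Lemma 1(iii), $z=\bar z$ if and only if there are $Z_M,Z_K\succeq0$ with

$$z=\Pi_{\mathcal L}\big(a+(Z_M,0,Z_K)\big),\qquad M,K\succeq0,\qquad MZ_M=0,\qquad KZ_K=0. \tag{16}$$

The first equation gives $M_4=M_{a,4}+Z_{M,4}\succ0$, and likewise $K_4\succ0$. Put $E_1=-M_4^{-1}M_2^T$ and $E_2=-K_4^{-1}K_2^T$. The range of $Z_M$ lies in $\ker M$, and that of $Z_K$ lies in $\ker K$. Hence

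$$Z_M=\begin{bmatrix}I\\E_1\end{bmatrix}S_1\begin{bmatrix}I\\E_1\end{bmatrix}^T,\qquad Z_K=\begin{bmatrix}I\\E_2\end{bmatrix}S_2\begin{bmatrix}I\\E_2\end{bmatrix}^T,\qquad S_1,S_2\succeq0. \tag{17}$$

With $O_1,O_2$ denoting the Schur complements, we also have

$$M_2^T+M_4E_1=0,\qquad K_2^T+K_4E_2=0, \tag{18}$$

$$M_1+M_2E_1=O_1\succeq0,\qquad K_1+K_2E_2=O_2\succeq0,\qquad O_1S_1=0,\qquad O_2S_2=0. \tag{19}$$

Conversely, define $Z_M,Z_K$ by (17) and define $z$ by the first equation of (16). Then $M_4,K_4\succ0$, and (18) and (19) imply the rest of (16).

**Eliminating the large unknowns.** Put $E=[E_1\ E_2]$ and $S=\operatorname{diag}(S_1,S_2)$. On the off-diagonal blocks, $\Pi_{\mathcal L}$ applies the same orthogonal projector to every row. So

$$[M_2^T\ K_2^T]=E_0+ES\,\Xi,$$

where $E_0$ is known and $\Xi\succeq0$ is a principal submatrix of that projector. Equation (18) becomes the pair

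$$[M_{a,4}E_1\ \ K_{a,4}E_2]+ES(\Xi+\Delta)=-E_0, \tag{20}$$

$$\Delta=\operatorname{diag}(E_1^TE_1,\ E_2^TE_2). \tag{21}$$

For arbitrary $S_1,S_2,\Delta\succeq0$, (20) is a nonsingular linear system in $E$. Indeed, pairing its homogeneous form with $ES$ gives

$$\operatorname{tr}(S_1E_1^TM_{a,4}E_1)+\operatorname{tr}(S_2E_2^TK_{a,4}E_2)+\operatorname{tr}\big(ES(\Xi+\Delta)(ES)^T\big)=0 .$$

All three terms are nonnegative, and the vanishing of the first two gives $ES=0$. The homogeneous equation then gives $E=0$.

**Counting operations.** Write each of $S_1,S_2,\Delta,O_1,O_2$ as a square matrix times its transpose. Collect the entries of these factors in $x\in\mathbb R^{q}$, where $q=O(k^2)$.

System (20) has order at most $2nk$. By Cramer's rule, $E$ and hence $z$ are rational functions of $x$ of degree $O(nk)$, with a common denominator that has no real zero. Equations (19) and (21) have a real solution $x$, and every real solution satisfies $z(x)=\bar z$.

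For each of the at most $3n^2$ entries of $z$, append the equation stating that this entry equals $\xi$. Clear denominators and sum the squares. This gives one polynomial $p(\xi,x)$ of degree $O(nk)$, whose coefficients can be found by interpolation in $(2n)^{O(k^2)}$ operations.

The set $\{\xi:\exists x\ p(\xi,x)=0\}$ consists of the corresponding entry of $\bar z$, which lies in $[-2,2]$. Renegar's theorem with $\delta=\varepsilon/(4n)$ gives total error below $\varepsilon/2$ at the stated cost. ∎

## 5. A Degenerate Example

We report no numerical experiments. Instead we give exact instances that violate the hypotheses of the earlier convergence theorems.

Let $m\ge2$, $n=k=2m+3$, $X=I$ and $c_1=c_2=1$. Let $\Lambda$ be diagonal with distinct entries in $[-2,-1]$. Then $A=I$, $B=\Lambda^{-1}$, and $\mathcal D$ consists of the diagonal matrices.

Let $f_0,f_1,e_1,\dots,e_m$ be an orthonormal basis of $\mathbb R^{m+2}$. Put $e_0=0$ and read the index of $f$ modulo 2. Let $V\in\mathbb R^{k\times(m+2)}$ have the rows

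$$f_0,\qquad f_1,\qquad f_0+f_1,\qquad f_i+e_{i-1}\pm e_i\quad(1\le i\le m).$$

This matrix has full column rank. Set

$$G_0=f_0f_0^T+f_1f_1^T,\qquad a=-(VG_0V^T,\ 0,\ BVV^TB).$$

Since $\Pi_\Omega(a)=0$, we have $\bar z=0$ and $\gamma=1$. We may take $\omega=O(n)$, so Theorem 3 with Guide B gives $j_0=O(\sqrt n\log n)$.

**Proposition 1.** For these instances:

(i) the only dual solution is $\bar u=0$, and strict complementarity fails;

(ii) W-SRCQ fails, and hence so do the strict Robinson condition and (2);

(iii) no bound $\|u-\bar u\|\le c\|F(u)\|^\vartheta$ with $\vartheta>2^{-m}$ holds near $\bar u$.

*Proof.* (i) A dual solution satisfies $\Pi_\Omega(a+u)=0$, so its middle component vanishes. By Lemma 1, the elements of $\mathcal L^\perp$ with zero middle component are

$$u(Y)=(-Y,0,BYB),\qquad Y=Y^T,\quad \operatorname{diag}Y=0 .$$

Such an element is a dual solution exactly when $VG_0V^T+Y\succeq0$ and $VV^T-Y\succeq0$. The sum of these two matrices has the same range as $V$. So $VG_0V^T+Y=VGV^T$ for some $G\succeq0$, and $v^TGv=v^TG_0v$ for every row $v$ of $V$.

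The first three rows show that the forms $G$ and $G_0$ agree on $\operatorname{span}\{f_0,f_1\}$. If $Ge_{i-1}=0$, adding the two equations with index $i$ gives $e_i^TGe_i=0$, and so $Ge_i=0$. By induction, $G=G_0$ and $Y=0$.

The multiplier of the constraint $M\succeq0$ is therefore $VG_0V^T$. It has rank $2<n$, while $\bar M=0$. So strict complementarity fails.

(ii) Here W-SRCQ reads $\mathcal L+\operatorname{span}(\Omega\cap a^\perp)=\Omega_0$. The matrix

$$Y'=V(e_mf_{m+1}^T+f_{m+1}e_m^T)V^T$$

is nonzero and has zero diagonal, so $0\ne u(Y')\in\mathcal L^\perp$. Every $z\in\Omega\cap a^\perp$ satisfies $MVG_0=0$ and $KBV=0$, and is therefore orthogonal to $u(Y')$. Thus W-SRCQ fails. Each of the other two conditions implies W-SRCQ.

(iii) For small $t>0$, set

$$t_m=t,\qquad t_{i-1}=1-\sqrt{1-t_i^2}\le t_i^2\quad(i=m,\dots,2).$$

Let $L_t$ be the linear map that fixes $f_0,f_1$ and sends $e_i$ to $-t_if_{i+1}$. Put $G_t=L_t^TL_t$.

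Since $(1-t_{i-1})^2+t_i^2=1$, we have $v^TG_tv=v^TG_0v$ for every row $v$ except the two with $i=1$. For those two, the difference is $t_1^2\le t^{2^m}$.

Let $Y_t$ be the off-diagonal part of $V(G_t-G_0)V^T$. As $t\downarrow0$ with $m$ fixed, $\|Y_t\|_F$ has exact order $t$. Moreover,

$$VG_0V^T+Y_t=VG_tV^T+O(t^{2^m}),\qquad VV^T-Y_t=V(I+G_0-G_t)V^T+O(t^{2^m}).$$

Both leading terms are positive semidefinite for small $t$. Hence

$$\|F(u(Y_t))\|\le\|\Pi_\Omega(a+u(Y_t))\|=O(t^{2^m}),$$

which proves (iii). ∎

Two further observations show that this behavior is not confined to a single triple with solution zero.

- Failure of (2) can occur on an open set of data. For the eigendata above, $C$ is a linear function of $(M,K)$ on $\mathcal L$. So every $a$ near $(-I,0,-I)$ has solution $0$, where (2) fails.
- The poor error bound persists in a block diagonal sum with any other instance whose $\Lambda$ is nonsingular. The sum is invariant under conjugation by $\operatorname{diag}(I,-I)$. So its solution is the sum of the two solutions, and every dual solution has leading block zero. The curve $u(Y_t)$, joined with a dual solution of the second instance, gives the same estimate for the distance to the dual solution set.

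## References

- [Bai–Chu–Sun'07] Z.-J. Bai, D. Chu, D. Sun, A dual optimization approach to inverse quadratic eigenvalue problems with partial eigenstructure, *SIAM J. Sci. Comput.* 29 (2007), 2531–2561.
- [Bao–Ding–Feng–Li'26] C. Bao, C. Ding, F. Feng, J. Li, Stratification for nonlinear semidefinite programming, arXiv:2601.08362.
- [Beck–Teboulle'09] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).
- [Datta–Elhay–Ram'97] B. N. Datta, S. Elhay, Y. M. Ram, Orthogonality and partial pole assignment for the symmetric definite quadratic pencil, *Linear Algebra Appl.* 257 (1997).
- [Ding–Feng–Li'26] C. Ding, F. Feng, X. Li, Semismooth Newton methods for degenerate polyhedral projection, arXiv:2607.12551.
- [Facchinei–Fischer–Kanzow'98] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, *SIAM J. Optim.* 9 (1998).
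- [Feng–Ding–Li'24] F. Feng, C. Ding, X. Li, A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity, arXiv:2402.13814.
- [Fletcher'85] R. Fletcher, Semi-definite matrix constraints in optimization, *SIAM J. Control Optim.* 23 (1985).
- [Grigoriev–Pasechnik'05] D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity* 14 (2005).
- [Kuo–Lin–Xu'06] Y.-C. Kuo, W.-W. Lin, S.-F. Xu, Solutions of the partially described inverse quadratic eigenvalue problem, *SIAM J. Matrix Anal. Appl.* 29 (2006).
- [Leykin–Verschelde–Zhao'06] A. Leykin, J. Verschelde, A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.* 359 (2006).
- [Li–Fukushima–Qi–Yamashita'04] D.-H. Li, M. Fukushima, L. Qi, N. Yamashita, Regularized Newton methods for convex minimization problems with singular solutions, *Comput. Optim. Appl.* 28 (2004).
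- [Miller–Malick'05] S. A. Miller, J. Malick, Newton methods for nonsmooth convex minimization: connections among U-Lagrangian, Riemannian Newton and SQP methods, *Math. Program.* 104 (2005).
- [Renegar'92] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, *SIAM J. Comput.* 21 (1992).
- [Renegar'01] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, 2001.
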